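# Robust Consensus on a Periodic Orbit for Networked Heterogeneous Lossless Mechanical Negative-Imaginary Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper asks whether heterogeneous nonlinear negative-imaginary (NI) plants can be brought robustly to exact consensus without being brought to rest. The plants are lossless mechanical systems with constant inertia. For finite-dimensional locally Lipschitz controllers with bounded closed-loop solutions, the answer is shown to be negative. For even potentials, a positive answer is obtained with a linear time-invariant NI edge controller that uses relative velocities, one delay and a sufficiently large fixed gain. For plants with one degree of freedom, under single-well, heterogeneity and nondegeneracy conditions, the energy of the common motion falls to the nearest lower level whose period divides the delay, provided there is one. The rate is $1/t$ in mean square. Without evenness, the same holds up to small constant offsets. For any number of degrees of freedom, under nonresonance and nondegeneracy conditions, a small-amplitude periodic orbit attracts an open set of initial states. In both cases, exact consensus survives all sufficiently small smooth even perturbations of the plants, with the controller unchanged.

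## I. INTRODUCTION

Negative-imaginary (NI) systems [1] model structures in which forces are applied and positions are measured at the same points. Designs based on this property need little knowledge of the plant, because stability follows from an energy balance. The nonlinear version of the property is dissipativity with respect to mechanical power [2]. A strict version, the output strictly negative-imaginary (OSNI) property, is used for controllers [3].

Wang, Lanzon and Petersen [4] applied linear NI theory to consensus. Shi, Vladimirov and Petersen [5] treated heterogeneous nonlinear NI plants with an OSNI controller on each edge, and free body motion was added in [6]. Under conditions on steady states and storage functions, the outputs approach a common limit trajectory whatever the plant models are. However, the controllers of [5] apply no force in the limit, so this trajectory must be a free motion of every plant. For the three pendulums in [5], the only such motion is rest (see Section VI). This leaves open whether an NI protocol can robustly make different nonlinear plants *move* together.

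The same difficulty appears elsewhere in the synchronisation literature. Internal model designs [7], [8] need a generator of the steady-state signals. Strong linear coupling makes heterogeneous agents follow an averaged or *blended* system, but only approximately [9], [10]. Exact agreement without a model has been obtained with gains that become unbounded [11] or with discontinuous coupling [12]. The recent account [13] describes exact trajectory synchronisation as requiring exact calibration. Repetitive control [14]–[16] can generate arbitrary periodic signals, but their period is imposed externally and must be known. In a leaderless network, the period depends on the unknown plants.

The main contribution of this paper is to show that the nonlinearity of the plants can perform the calibration. The period of a nonlinear oscillation depends on its energy. A passive repetitive controller removes energy until the period fits its delay, and we prove that the energy never falls through that level. The results concern lossless mechanical plants with constant inertia.

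1. No finite-dimensional locally Lipschitz controller achieves nontrivial consensus robustly with bounded solutions, even using centralised state feedback (Theorem 1). The closest earlier result is the counterexample to robust output regulation of Bin, Astolfi and Marconi [17].
2. For scalar oscillators satisfying single-well, heterogeneity and nondegeneracy conditions, a linear NI controller with a delay and a large gain does achieve it when the potentials are even. For other potentials, small constant offsets remain. The limit orbit and the convergence rate are identified, with no smallness condition on the amplitude (Theorem 2).
3. For even, nonresonant and nondegenerate plants of any dimension, the same protocol robustly achieves consensus on a small-amplitude periodic orbit, from an open set of initial states (Theorem 3).

The controller and its storage function are standard in passivity-based repetitive control [15]. What is new is that a leaderless network tunes itself to this controller. Unlike the controllers in [5], it needs relative velocities.

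Notation: $|\cdot|$ is the Euclidean norm, $\otimes$ is the Kronecker product, $D\varphi$ is the Jacobian of $\varphi$, and $L_X$ is the derivative along a vector field $X$. Smooth means $C^\infty$. For a delay $T>0$ and a signal $g$, we write
$$g_T(t)=g(t-T),\qquad \Delta g=g-g_T,\qquad (\mathcal Ig)(t)=\int_{t-T}^t g(s)\,ds,$$
so that $\frac{d}{dt}\mathcal Ig=\Delta g$.

Graph theory preliminaries: The graph is undirected and connected, with $N\ge2$ nodes and $l$ edges. Each edge is oriented arbitrarily. Row $k$ of the incidence matrix $\mathcal Q\in\mathbb R^{l\times N}$ has $1$ at the initial node of edge $k$, $-1$ at its terminal node and zeros elsewhere.

## II. PRELIMINARIES

Consider a system $\dot x=f(x,u)$, $y=h(x)$, with $u,y\in\mathbb R^m$.

**Definition 1** ([2], [3]). The system is *nonlinear NI* if it has a positive definite $C^1$ storage function $V$ with $\dot V\le u^\top\dot y$. It is *nonlinear OSNI* if $\dot V\le u^\top\dot y-c|\dot y|^2$ for some $c>0$.

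The plants in this paper are
$$M_i\ddot\xi_i=-\nabla U_i(\xi_i)+\Gamma_i^\top u_i,\qquad y_i=\Gamma_i\xi_i,\qquad i=1,\dots,N. \tag{1}$$
Here $\xi_i\in\mathbb R^{n_i}$, $M_i=M_i^\top>0$, and $\Gamma_i\in\mathbb R^{m\times n_i}$ has rank $m$. The potential $U_i$ is smooth, positive definite and radially unbounded. The energy $V_i=\frac12\dot\xi_i^\top M_i\dot\xi_i+U_i$ satisfies $\dot V_i=u_i^\top\dot y_i$, so each plant is nonlinear NI. Stacked vectors are written $\xi$, $u$ and $y$.

The collection of all $M_i,\Gamma_i,U_i$ is called the *model*. It is *even* if every $U_i$ is even. A neighbourhood of a model restricts the matrices and finitely many derivatives of the potentials on a compact set. No parametric form is imposed on perturbations.

**Definition 2.** A solution reaches *consensus* if $y_i-y_j\to0$ for all $i,j$. The consensus is *nontrivial* if the velocities $\dot y_i$ do not tend to zero.

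## III. LIMITATION OF FINITE-DIMENSIONAL CONTROLLERS

Consider any controller
$$\dot x_c=f_c(x_c,\xi,\dot\xi),\qquad u_i=h_{ci}(x_c,\xi,\dot\xi), \tag{2}$$
with a finite-dimensional state and locally Lipschitz right-hand sides. This includes the protocols of [4]–[6]. Let $n$ be the dimension of the closed-loop state $\zeta=(x_c,\xi,\dot\xi)$. We perturb only the first plant, by adding to $U_1$ the even function
$$U_\alpha(y_1)=\sum_{k=1}^m\sum_{j=1}^{n+1}\alpha_{kj}\,y_{1k}^{2j},\qquad \alpha_{kj}\ge0,$$
where $y_{1k}$ is the $k$th entry of $y_1$.

**Theorem 1.** Fix the plants (1) and the controller (2). For Lebesgue almost every $\alpha$, every bounded solution of the perturbed closed loop with $\dot y_1-\dot y_2\to0$ satisfies $\dot y_1\to0$. In particular, no bounded solution reaches nontrivial consensus.

*Proof.* The input that gives the unperturbed first plant the same output acceleration as the second plant is
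$$\hat u(\zeta)=(\Gamma_1M_1^{-1}\Gamma_1^\top)^{-1}\left[\Gamma_1M_1^{-1}\nabla U_1+\Gamma_2M_2^{-1}(\Gamma_2^\top h_{c2}-\nabla U_2)\right].$$
Define an auxiliary system by replacing $h_{c1}$ with $\hat u$ in the unperturbed closed loop. It is locally Lipschitz and independent of $\alpha$.

Suppose that, for some $\alpha$, a bounded solution has $\dot y_1-\dot y_2\to0$ but $\dot y_1\not\to0$. Its $\omega$-limit set contains a solution $\zeta(t)$ with $\dot y_1\equiv\dot y_2$ and with some $y_{1k}$ nonconstant. Along this solution,
$$\nabla U_\alpha(y_1)=h_{c1}(\zeta)-\hat u(\zeta), \tag{3}$$
so $\zeta(t)$ also solves the auxiliary system.

Choose $n+1$ rational times at which the values $|y_{1k}|$ are distinct and nonzero. At these times, the $k$th entry of (3) is a nonsingular linear system of Vandermonde type for $(\alpha_{k1},\dots,\alpha_{k,n+1})$. Through the auxiliary flow, it expresses this vector as a locally Lipschitz function of $\zeta(0)$. This function is defined on an open subset of $\mathbb R^n$ and depends only on $k$ and the chosen times. Its image is a null set in $\mathbb R^{n+1}$. There are countably many choices, so the exceptional $\alpha$ form a null set.

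Finally, bounded solutions have bounded accelerations. Hence consensus implies $\dot y_i-\dot y_j\to0$ by Barbalat's lemma. ∎

## IV. A NEGATIVE-IMAGINARY REPETITIVE PROTOCOL

Let $e=(\mathcal Q\otimes I_m)y$ collect the output differences on the edges. For a gain $\kappa>0$ and a delay $T>0$, consider the protocol
$$u=-(\mathcal Q^\top\otimes I_m)\lambda,\qquad \lambda(t)=\lambda(t-T)+\kappa\dot e(t), \tag{4}$$
initialised by $\lambda=\kappa e(0)/T$ on $[-T,0)$. Each edge uses only its own signal. Integration gives
$$\mathcal I\lambda=\kappa e. \tag{5}$$
The transfer function from $e$ to $-\lambda$ is $-\kappa s/(1-e^{-sT})$. Away from its poles, its imaginary part at frequency $\omega$ is $-\kappa\omega/2$. It is thus an irrational, non-proper NI controller connected in positive feedback.

**Lemma 1.** For arbitrary nonlinear NI plants under (4), the function $W=\sum_iV_i+\frac1{2\kappa}\mathcal I|\lambda|^2$ satisfies $\dot W\le-\frac\kappa2|\dot e|^2$ along solutions. For the plants (1), solutions are unique and exist for all $t\ge0$.

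*Proof.* By (4),
$$\frac{d}{dt}\,\frac{\mathcal I|\lambda|^2}{2\kappa}=\frac{|\lambda|^2-|\lambda-\kappa\dot e|^2}{2\kappa}=\lambda^\top\dot e-\frac\kappa2|\dot e|^2 .$$
This is the OSNI relation with input $\lambda$ and output $e$. Adding $\sum_i\dot V_i\le-\lambda^\top\dot e$ gives the inequality. For (1), the closed loop on each interval $[kT,(k+1)T)$ is a smooth differential equation with a known bounded forcing term. The bound on $W$ excludes finite escape. ∎

Lemma 1 does not prevent all the energy from being dissipated. To study this, we separate the common motion from the disagreement.

Let $M=\operatorname{diag}(M_i)$ and $\Gamma=(\mathcal Q\otimes I_m)\operatorname{diag}(\Gamma_i)$, so that $e=\Gamma\xi$. Write
$$\xi=B_0q+B_1z,\qquad [B_0\ B_1]^\top M[B_0\ B_1]=I,$$
where the columns of $B_0$ span $\ker\Gamma$ and $q\in\mathbb R^d$. Consensus is equivalent to $z\to0$. Define
$$P(q,z)=\sum_iU_i(\xi_i),\qquad F=-\nabla_zP,\qquad \Lambda=B_1^\top\Gamma^\top\Gamma B_1>0,\qquad \varepsilon=1/\kappa .$$
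Then $\ddot z=F-B_1^\top\Gamma^\top\lambda$. Integrating over one delay and using (5), we obtain for $t\ge T$
$$\ddot q=-\nabla_qP(q,z),\qquad \kappa\Lambda z+\Delta\dot z=\Phi,\qquad\text{where }\Phi=\mathcal IF. \tag{6}$$

Put $x=(q,p)$ with $p=\dot q$. Joining all the outputs rigidly gives the *blended system*, whose Hamiltonian is
$$H(x)=\tfrac12|p|^2+P(q,0).$$
Its vector field is denoted by $X$ and its flow by $\Theta_t$. The force needed to keep the plants together is
$$\varphi(q)=F(q,0),$$
which we also regard as a function of $x$.

Given an initial state of the plants, solve
$$\ddot q=-\nabla_qP\big(q,(1-t/T)z(0)\big) \tag{7}$$
from $x(0)$. If the solution exists on $[0,T]$, its final state $x^0$ is called the *launch state*. It does not depend on $\kappa$. If the initial outputs agree, then $H(x^0)=H(x(0))$.

From now on, $c$ and $C$ denote positive constants that may change from line to line. They, and the constants in $O(\cdot)$, are independent of $t$ and of small $\varepsilon$.

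**Lemma 2.** Let $\mathcal K$ be a compact set of initial states whose launch states are defined. For small $\varepsilon$, uniformly over $\mathcal K$ and a neighbourhood of the model, $x(2T)=\Theta_Tx^0+O(\sqrt\varepsilon)$ and
$$|x|+|\dot z|\le C,\qquad |z|\le C\sqrt\varepsilon,\qquad \mathcal I|\ddot z|^2\le C/\varepsilon\qquad(t\ge T). \tag{8}$$

*Proof.* On $[0,T)$, put $\mu=\dot z+z(0)/T$. Then $\lambda=\kappa\Gamma B_1\mu$ and $\dot\mu=F-\kappa\Lambda\mu$. While $(x,z)$ is within distance one of the motion described by (7), $F$ is bounded, and so $|\mu|\le C(e^{-c\kappa t}+\varepsilon)$. Hence $z=(1-t/T)z(0)+O(\varepsilon)$. By Gronwall's inequality, $x$ is within $O(\varepsilon)$ of the solution of (7). These estimates therefore hold on all of $[0,T]$.

It follows that $\int_0^T|\lambda|^2\le C\kappa$ and $W(T)\le C$. By Lemma 1, the plant states stay bounded and $\mathcal I|\lambda|^2\le C\kappa$ for $t\ge T$. The state bound is uniform for nearby models, since their total potential exceeds $W(T)$ on a fixed large sphere. Now (5) and the equation for $\ddot z$ give (8). Gronwall's inequality on $[T,2T]$ gives the formula for $x(2T)$. ∎

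The following functions measure how far a blended motion is from one that the controller can sustain:
$$\Phi_0(x)=\int_{-T}^0\varphi(\Theta_sx)\,ds,\qquad r(x)=|x-\Theta_{-T}x|+|\Phi_0(x)|,$$
$$v(x)=\big|\Lambda^{-1/2}\big(\varphi(x)-\varphi(\Theta_{-T}x)\big)\big|^2,\qquad \bar v(x)=\frac1{T_1}\int_0^{T_1}v(\Theta_sx)\,ds .$$
Here $T_1>0$ is any fixed horizon. The first-order effect of the controller on the common motion is the vector field
$$Y=(0,\;D\varphi^\top\Lambda^{-1}\Phi_0).$$

Let $\gamma$ be a periodic orbit of $X$ contained in a compact set $\Omega$. Put $\delta=H-H(\gamma)$ and $\rho=\operatorname{dist}(x,\gamma)$. We use two conditions on $\Omega$, both of which are verified in Section V.

**(C1)** The zero set of $r$ in $\Omega$ is $\gamma$, and $\bar v\ge cr^2$.

**(C2)** There is a smooth function $G\ge0$ on a fixed neighbourhood of $\Omega$, vanishing on $\gamma$, such that
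$$\rho^2\le C(\delta^2+G),\qquad L_{X+\varepsilon Y}G\le\varepsilon(C\delta^2-cG).$$
The function $G$ may depend on $\varepsilon$, but its derivatives up to order three are bounded uniformly.

The next lemma is the central estimate. It encloses the energy between two functions: one decreases, and the other cannot reach zero. The disagreement is measured by
$$Z^2=|z|^2+|z_T|^2+\mathcal I|z|^2 .$$

**Lemma 3.** Suppose that (6), (8), (C1) and (C2) hold. There are constants $K,g_0>0$ with the following property for small $\varepsilon$. On any interval $[2T,t_1)$ during which $x\in\Omega$ and $G\le g_0$, there are locally absolutely continuous functions $W_\pm$ such that
$$W_+=\delta+O(\varepsilon\rho+\sqrt\varepsilon Z),\qquad W_-=\delta-KG+O(\varepsilon\rho+\sqrt\varepsilon Z), \tag{9}$$
$$\dot W_+\le-c\varepsilon r^2-Z^2,\qquad \dot W_-\ge-C\varepsilon W_-^2 . \tag{10}$$
If $W_-(2T)>0$, then throughout the interval
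$$KG-C\varepsilon\le\delta\le\delta(2T)+C\varepsilon . \tag{11}$$
If $t_1=\infty$, then $z$, $\dot z$ and $\rho$ tend to zero.

The constants depend only on those in the hypotheses and on bounds for $T^{\pm1}$, $T_1^{\pm1}$, $\Lambda^{\pm1}$ and finitely many derivatives of $P$ on a bounded set.

*Proof.* Put $\langle a,b\rangle=\varepsilon a^\top\Lambda^{-1}b$. By (6), every vector $a$ satisfies
$$a^\top z=\langle a,\Phi\rangle-\langle a,\Delta\dot z\rangle . \tag{12}$$
We also use the product rules
$$\langle a,\Delta b\rangle=\Delta\langle a,b\rangle-\langle\Delta a,b_T\rangle,\qquad 2\langle a,\Delta a\rangle=\Delta\langle a,a\rangle+\langle\Delta a,\Delta a\rangle . \tag{13}$$

Taylor expansion in $z$ gives
$$\dot x=X+(0,D\varphi^\top z)+O(|z|^2). \tag{14}$$
By Gronwall's inequality, $x(t+s)=\Theta_sx(t)+O(Z)$ for $-T\le s\le0$. Along the solution, $F$, $\varphi$ and $\ddot\varphi$ are smooth functions of $(x,z)$. Hence
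$$\Phi=\Phi_0(x)+O(Z),\qquad |\Phi|+|\Delta F|+|\Delta\varphi|+|\Delta\ddot\varphi|\le C(r+Z). \tag{15}$$
Note also that $r\le C\rho$, and that $Z\le C\sqrt\varepsilon$ by (8).

*Step 1: the disagreement.* Let
$$S=\tfrac12|z|^2-\langle z,\Phi\rangle+\tfrac12\mathcal I\langle\dot z,\dot z\rangle .$$
From (12) and (13) with $a=\dot z$,
$$\dot S=-\langle z,\Delta F\rangle-\tfrac12\langle\Delta\dot z,\Delta\dot z\rangle .$$
Since $\varepsilon\langle\Delta\dot z,\Delta\dot z\rangle=|\Lambda^{1/2}z-\varepsilon\Lambda^{-1/2}\Phi|^2$, we obtain
$$\varepsilon\dot S\le-c|z|^2+C\varepsilon^2(r^2+Z^2).$$
For a large constant $K_0$, define
$$\Sigma=K_0\varepsilon S+2\int_{t-T}^t(1+T+s-t)|z(s)|^2\,ds .$$
The integral has derivative $(1+T)|z|^2-|z_T|^2-\mathcal I|z|^2$. Moreover, the interpolation inequality on an interval of length $T$ and (8) give
$$\mathcal I|\dot z|^2\le C\,\mathcal I|z|^2+C\big(\mathcal I|z|^2\big)^{1/2}\big(\mathcal I|\ddot z|^2\big)^{1/2}\le CZ/\sqrt\varepsilon .$$
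Consequently, for small $\varepsilon$,
$$\dot\Sigma\le-Z^2+C\varepsilon^2r^2,\qquad |\Sigma|\le C\sqrt\varepsilon Z . \tag{16}$$

*Step 2: the energy.* By (14), $\dot H=\dot\varphi^\top z+O(Z^2)$. As in averaging theory, we remove the linear term by subtracting a total derivative. By (12),
$$\dot\varphi^\top z=\frac d{dt}\big(\langle\varphi,\Phi\rangle-\langle\dot\varphi,\Delta z\rangle\big)-\langle\varphi,\Delta F\rangle+\langle\ddot\varphi,\Delta z\rangle .$$
Write $F=\varphi+\hat F$, so that $\hat F=O(|z|)$, and put
$$R=\langle\varphi,\Phi\rangle-\langle\dot\varphi,\Delta z\rangle+\mathcal I\Big(\langle\ddot\varphi,z\rangle-\langle\varphi,\hat F\rangle-\tfrac12\langle\varphi,\varphi\rangle\Big).$$
Then (13) yields the exact identity
$$\dot\varphi^\top z=\dot R-\tfrac12\langle\Delta\varphi,\Delta\varphi\rangle+\langle\Delta\varphi,\hat F_T\rangle-\langle\Delta\ddot\varphi,z_T\rangle .$$
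By (15), the last two terms are $O(\varepsilon(r+Z)Z)$. The same bound holds for $\langle\Delta\varphi,\Delta\varphi\rangle-\varepsilon v$.

Let $R_*$ be the value of $-\frac12\mathcal I\langle\varphi,\varphi\rangle$ along $\gamma$. It is constant because $\gamma$ is $T$-periodic. The function $J=\delta-R+R_*$ then satisfies
$$J=\delta+O(\varepsilon(\rho+Z)),\qquad \dot J=-\tfrac\varepsilon2v+O(Z^2+\varepsilon^2r^2). \tag{17}$$

*Step 3: the upper function.* Let
$$\chi(x)=\int_0^{T_1}(1-s/T_1)\,v(\Theta_sx)\,ds .$$
Integration by parts gives $L_X\chi=\bar v-v$. Each $v(\Theta_sx)$ is the squared norm of a smooth function of size $O(r)$, so $\chi=O(r^2)$ and $\nabla\chi=O(r)$. Thus $\dot\chi=\bar v-v+O(rZ)$. Set
$$W_+=J-\tfrac\varepsilon2\chi+K_1\Sigma .$$
For large $K_1$ and then small $\varepsilon$, the claims about $W_+$ follow from (16), (17) and (C1).

*Step 4: the lower function.* Let $\psi=D\varphi\,\nabla_pG$. Since $G$ has a minimum on the invariant set $\gamma$, both $\psi$ and $L_X\psi$ vanish there. Hence $\psi=O(\rho)$ and $\dot\psi=O(\rho+Z)$. By (14), $\dot G=L_XG+\psi^\top z+O(Z^2)$. Using (12), (15) and $\langle\psi,\Phi_0\rangle=\varepsilon L_YG$, we find
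$$\frac d{dt}\big(G+\langle\psi,\Delta z\rangle\big)=L_{X+\varepsilon Y}G+O(Z^2+\varepsilon^2\rho^2).$$
Set
$$W_-=J-K\big(G+\langle\psi,\Delta z\rangle\big)-K_2\Sigma .$$
This function satisfies (9). Note that $v\le C\rho^2\le C(\delta^2+G)$. Choose first $K$ large, then $K_2$ large, and then $\varepsilon$ small. By (16), (17) and (C2),
$$\dot W_-\ge\varepsilon G+Z^2-C\varepsilon\delta^2 . \tag{18}$$
From (9) and $\rho\le C(|\delta|+\sqrt G)$,
$$\delta^2\le C\big(W_-^2+G^2+\varepsilon^2G+\varepsilon Z^2\big).$$
Substitute this into (18). For small $g_0$ and $\varepsilon$, the last three terms are absorbed by $\varepsilon G+Z^2$. This proves (10).

*Step 5: consequences.* If $W_-(2T)>0$, then (10) gives
$$W_-(t)\ge\frac1{W_-(2T)^{-1}+C\varepsilon(t-2T)}>0 . \tag{19}$$
Also, $W_+$ is nonincreasing and the errors in (9) are $O(\varepsilon)$. This proves (11).

If $t_1=\infty$, then $r^2+Z^2$ is integrable, because $W_+$ is bounded. Both $r(x(t))$ and $z(t)$ are Lipschitz in time, so they tend to zero. Then $\rho\to0$ by (C1) and compactness. By (8), $\dot z$ is uniformly continuous, so $\dot z\to0$. ∎

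## V. ROBUST CONSENSUS ON A PERIODIC ORBIT

Consider first the scalar plants $M_i\ddot y_i=-U_i'(y_i)+u_i$. Here $d=1$, and $q$ is a multiple of the weighted mean $\bar y=\sum_iM_iy_i/\sum_iM_i$. The blended system is
$$\Big(\sum_iM_i\Big)\ddot{\bar y}=-\sum_iU_i'(\bar y).$$

**Assumption 1.** $\bar y\sum_iU_i'(\bar y)>0$ for $\bar y\ne0$.

Each level $H=E>0$ is then a single periodic orbit $\gamma_E$, whose least period $\tau(E)$ is smooth in $E$. We call $E$ *resonant* if $T/\tau(E)$ is an integer.

**Assumption 2.** Along each $\gamma_E$, the vector of differences $U_i'(\bar y)/M_i-U_j'(\bar y)/M_j$ has least period $\tau(E)$.

This is a heterogeneity condition. It holds, for example, if one of the differences is strictly monotone in $\bar y$. Since $\ker(B_1^\top M)$ is spanned by the vector of ones, the condition says that $\varphi$ has least period $\tau(E)$ along $\gamma_E$.

**Theorem 2.** Consider scalar plants satisfying Assumptions 1 and 2. Let $E_*$ be resonant with $\tau'(E_*)\ne0$, and let $(E_*,E_1]$ contain no resonant level. Let $\mathcal K$ be a compact set of initial states whose launch states are defined and satisfy $E_*<H(x^0)<E_1$.

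There are $\kappa_0$ and a neighbourhood of the model such that the following hold under (4), for all $\kappa\ge\kappa_0$, all scalar models in the neighbourhood and all initial states in $\mathcal K$. For a perturbed model, $E_*$ denotes its unique nearby resonant level.

(a) There are constants $b_i=O(1/\kappa)$ and a nonconstant $T$-periodic orbit $\gamma$ within $O(1/\kappa)$ of $\gamma_{E_*}$, independent of the initial state, such that
$$y_i-\bar y\to b_i,\qquad \dot y_i-\dot{\bar y}\to0,\qquad \rho=\operatorname{dist}(x,\gamma)\to0 .$$

(b) If the model is even, then every $b_i$ is zero and $\gamma=\gamma_{E_*}$. Hence nontrivial consensus is reached.

(c) For $t\ge\kappa$,
$$\frac{c\kappa^2}t\le\int_t^\infty\rho(s)^2\,ds\le\frac{C\kappa^2}t .$$

*Proof.* Write $T=\nu\tau(E_*)$ with $\nu$ an integer. We first locate the limit orbit. For a small fixed $z$, consider the orbit of energy $E$ of the Hamiltonian $\frac12p^2+P(q,z)$. Let $\tau(E,z)$ be its period and $\bar F(E,z)$ the time average of $F(q,z)$ along it. The equations
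$$\nu\tau(E,z)=T,\qquad z=\varepsilon T\Lambda^{-1}\bar F(E,z) \tag{20}$$
have the solution $(E_*,0)$ at $\varepsilon=0$. Their Jacobian there is triangular and invertible. By the implicit function theorem, they have a locally unique solution $(E_*+O(\varepsilon),z_*)$ with $z_*=O(\varepsilon)$, also for nearby models. Let $\gamma$ be the corresponding orbit, let $\bar F_*$ be its mean force, and put $b=B_1z_*$.

For an even model, $\varphi$ is odd and the motion on $\gamma_{E_*}$ is symmetric under $x\mapsto-x$. Thus $\bar F(E_*,0)=0$, and the solution of (20) is $(E_*,0)$ for every small $\varepsilon$. So (b) will follow from (a).

Now put $\tilde z=z-z_*$ and $\tilde P(q,\tilde z)=P(q,z_*+\tilde z)+\bar F_*^\top\tilde z$. Since $\kappa\Lambda z_*=T\bar F_*$, both (6) and (8) hold for $\tilde z$ and $\tilde P$. In the rest of the proof, all quantities refer to $\tilde z$ and $\tilde P$. Then $r=0$ on $\gamma$. The change alters $H$ by $O(\varepsilon)$. It alters $\varphi$ by $O(\varepsilon)$ and by a constant, which does not affect $v$.

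Take $\Omega=\{E_*-a\le H\le E_1\}$, where $0<a<E_*$ is so small that $E_*$ is the only nominal resonant level in this range. Let $T_1$ exceed all the periods in the range. On the level $E$, we have $\Theta_{-T}=\Theta_{-\beta}$ with $\beta=T-\nu\tau(E)$. Near $\gamma$, the condition $\tau'\ne0$ gives $|\beta|\ge c|\delta|$, and
$$\bar v=\beta^2\left(\frac1{T_1}\int_0^{T_1}\Big|\Lambda^{-1/2}\frac d{ds}\varphi(\Theta_sx)\Big|^2ds+O(|\beta|)\right)\ge c\delta^2,$$
because $\varphi$ is nonconstant on $\gamma$.

Outside a fixed small neighbourhood of $\gamma$, Assumption 2 gives $\bar v>0$ for the nominal model at $\varepsilon=0$. By compactness, a positive lower bound persists for nearby models and small $\varepsilon$. Therefore, on $\Omega$,
$$c\delta^2\le\bar v\le Cr^2\le C\rho^2\le C\delta^2 . \tag{21}$$
This proves (C1), and (C2) with $G=0$.

By Lemma 2, $\delta(2T)\ge c$ and $H(x(2T))\le E_1-c$. Hence $W_-(2T)\ge c$, and (11) prevents $x$ from reaching the boundary of $\Omega$. Lemma 3 now gives (a).

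For (c), take $\kappa_0\ge4T$. By (9), $W_\pm^2\le C(\rho^2+\varepsilon Z^2)$. Thus (10) and (21) give $\dot W_+\le-c\varepsilon W_+^2$. Since $W_+$ decreases to zero, $0\le W_+(t)\le C\kappa/t$ for $t\ge\kappa$. Integrating (10) gives
$$\int_t^\infty(\varepsilon\rho^2+Z^2)\,ds\le\frac{C\kappa}t,$$
which contains the upper bound. By (19), $W_-(s)\ge c\kappa/s$ for $s\ge\kappa$. Therefore
$$\int_t^\infty\rho^2\,ds\ge c\int_t^\infty W_-^2\,ds-\varepsilon\int_t^\infty Z^2\,ds\ge\frac{c\kappa^2-C}t,$$
which gives the lower bound for large $\kappa$. ∎

**Remark 1.** Almost all the energy of the common motion can be retained. Suppose that the model is even, the initial outputs agree, and $E=H(x(0))>0$ satisfies $\tau'(E)\ne0$. For large $T$, the resonant levels near $E$ are $O(1/T)$ apart. If $E$ is not itself resonant, Theorem 2 shows that $H$ loses only $O(1/T)$ when $\kappa$ is large enough.

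We now return to plants (1) of arbitrary dimension, which may have unactuated coordinates. Suppose that the model is even and $\nabla^2U_i(0)>0$ for all $i$. Choose $B_0$ so that
$$P(q,0)=\tfrac12\sum_{j=1}^d\omega_j^2q_j^2+O(|q|^4),\qquad \omega_j>0 .$$
Any mode may be labelled as the first.

**Assumption 3.** The frequencies $\omega_j$ are distinct, and $\omega_j/\omega_1$ is not an integer for $j\ne1$. Also, $\partial\varphi/\partial q_j(0)\ne0$ for every $j$, and the common output is nonzero in the first mode.

The condition on $\varphi$ says that no linearised blended mode is a free motion of the uncoupled linearised plants. By the Lyapunov centre theorem [18], the blended system has a family of periodic orbits that issues from the first mode. The family is indexed by small energies $E>0$, and its periods satisfy $\tau(E)\to2\pi/\omega_1$ as $E\to0$.

**Assumption 4.** $\tau'(E)\ne0$ for all sufficiently small $E>0$.

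**Theorem 3.** Consider an even model with $\nabla^2U_i(0)>0$ that satisfies Assumptions 3 and 4. There is $\kappa_0$ with the following property. Let $\kappa\ge\kappa_0$, $0<E_*\le\kappa^{-2}$ and $T=\tau(E_*)$. Then there are a nonempty open set of plant initial states and a neighbourhood of the model such that, for every even model in the neighbourhood, protocol (4) achieves nontrivial consensus from all these states. Moreover, $x$ converges to a $T$-periodic orbit of that model's blended system.

*Proof.* Put $\sigma=\sqrt{E_*}\le\varepsilon$ and divide all signals by $\sigma$. The linear controller is unchanged, and $P$ becomes $\sigma^{-2}P(\sigma q,\sigma z)$. This function is smooth and even in $\sigma$. On bounded sets, it differs from its quadratic part by $O(\sigma^2)$, together with its derivatives. Lemma 2 therefore applies uniformly on a fixed large ball of initial states.

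Write $x=(x_1,w)$, with $x_1=(q_1,p_1)$ and $w=(q_j,p_j)_{j\ge2}$. Let $T_0=2\pi/\omega_1$. At $\sigma=0$, the orbits in the plane $w=0$ have isoenergetic multipliers $e^{\pm\mathrm i\omega_jT_0}\ne1$, $j\ge2$. The implicit function theorem, applied to the return map, continues these orbits smoothly in $\sigma$ and in the energy. This is the Lyapunov family.

Its orbits with rescaled energy in $[\frac14,4]$ thus form an invariant graph $w=\eta(x_1)$ over an annulus, where $\eta$ and its derivatives are $O(\sigma^2)$. Also, $T=T_0+O(\sigma^2)$. Let $\gamma$ be the orbit of energy one, and put
$$\hat w=w-\eta(x_1),\qquad \Omega=\{|H-1|\le\tfrac12,\ |w|\le a\},$$
for a small fixed $a>0$. Moving first to the graph and then across its energy levels shows that
$$\rho\le C(|\delta|+|\hat w|). \tag{22}$$
Let $\dot w=A_0w$ be the blended dynamics of $w$ at $\sigma=0$. The function $L_X\hat w-A_0\hat w$ is $O(\sigma^2)$ in $C^1$ and vanishes on the invariant graph. Hence
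$$L_X\hat w=A_0\hat w+O(\sigma^2|\hat w|). \tag{23}$$

*Verification of (C1).* The linearised blended system is observable from $D\varphi(0)q$, because the frequencies are distinct and each column of $D\varphi(0)$ is nonzero. The maps $\varphi\circ\Theta_s$ differ from their linear limits by $O(\sigma^2)$ in $C^1$. Applying the observability inequality to the difference of $x$ and $\Theta_{-T}x$ gives
$$\bar v\ge c|x-\Theta_{-T}x|^2 .$$

Let $\Psi=-\Theta_{-T/2}$. Since $X$ and $\varphi$ are odd, $\Psi^2=\Theta_{-T}$ and
$$\Phi_0(x)=\int_{-T/2}^0\big(\varphi(\Theta_sx)-\varphi(\Theta_s\Psi x)\big)\,ds=O(|x-\Psi x|).$$
The linear limit $\Psi_0$ of $\Psi$ has eigenvalues $-e^{\pm\mathrm i\pi\omega_j/\omega_1}$, none of which equals $-1$. Moreover,
$$x-\Psi^2x=\big(I+\Psi_0+O(\sigma^2)\big)(x-\Psi x).$$
It follows that $r\le C|x-\Theta_{-T}x|$. So $\bar v\ge cr^2$, and $r=0$ on $\gamma$.

Conversely, let $x\in\Omega$ be $T$-periodic. By (23), $(I-e^{T_0A_0})\hat w=O(\sigma^2|\hat w|)$, which forces $\hat w=0$. So $x$ lies on an orbit of the Lyapunov family. The least period of this orbit divides $T$ and is close to $T$, and hence equals $T$. By Assumption 4, $x\in\gamma$.

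*Verification of (C2).* Let $[g_{jk}]=D\varphi(0)^\top\Lambda^{-1}D\varphi(0)$. At $\sigma=0$, the $p_j$ component of $Y$ is
$$\sum_kg_{jk}\left(\frac{\sin\omega_kT_0}{\omega_k}\,q_k-\frac{1-\cos\omega_kT_0}{\omega_k^2}\,p_k\right).$$
The term $k=1$ vanishes. Thus $X+\varepsilon Y$ induces a closed equation $\dot w=(A_0+\varepsilon A_1)w$ at $\sigma=0$. The eigenvalues $\pm\mathrm i\omega_j$ of $A_0$ are simple. Their perturbed real parts are
$$-\varepsilon g_{jj}\frac{1-\cos\omega_jT_0}{2\omega_j^2}+O(\varepsilon^2)\le-c\varepsilon$$
by Assumption 3. An eigenbasis can be chosen to converge as $\varepsilon\to0$. The squared norm in this basis is a form $w^\top\Pi w$, with $\Pi$ and $\Pi^{-1}$ bounded, whose derivative along this equation is at most $-c\varepsilon|w|^2$.

Put $G=\hat w^\top\Pi\hat w$. The function $L_Y\hat w-A_1\hat w$ is $O(\sigma^2)$ in $C^1$ and vanishes on $\gamma$, so it is $O(\sigma^2\rho)$. Together with (23), this gives
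$$L_{X+\varepsilon Y}G\le-c\varepsilon|\hat w|^2+C\sigma^2|\hat w|^2+C\varepsilon\sigma^2\rho|\hat w| .$$
Since $\sigma\le\varepsilon$, (C2) follows from (22). All constants are independent of $\sigma$ and $\varepsilon$.

*Convergence and robustness.* Take $K$ and $g_0$ from Lemma 3. Decrease $g_0$ so that $G\le g_0$ implies $|w|<a$. Fix $0<\delta_1<\min\{\frac14,\frac12Kg_0\}$. Choose an initial state with $z=\dot z=0$ and with $x$ on the Lyapunov orbit of energy $1+\delta_1$. By Lemma 2, all initial states in a small ball around it satisfy
$$\delta-KG\ge\tfrac12\delta_1,\qquad \delta\le\tfrac32\delta_1\qquad\text{at }t=2T .$$
Then (11) gives $KG\le2\delta_1$ and $|\delta|\le2\delta_1$. So the solution never leaves $\Omega\cap\{G\le g_0\}$, and Lemma 3 gives $z,\dot z,\rho\to0$. The common output is nonconstant on $\gamma$ by Assumption 3, so the consensus is nontrivial.

All the constants above are uniform over nearby even models. Assumption 4 was used only for energies in $[E_*/4,4E_*]$, and on this compact interval it persists under small perturbations. Since $\tau'(E_*)\ne0$, each sufficiently close even model has an orbit of the same period $T$ at a nearby energy. The argument applies to that orbit, with $\sigma\le2\varepsilon$. A smaller ball of initial states then serves all these models. ∎

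**Remark 2.** Linear plants are excluded by the condition $\tau'\ne0$, since their periods cannot adjust to the delay. The absence of friction also matters. If a plant is OSNI, the proof of Lemma 1 shows that its output velocity is square integrable, so no periodic output can persist.

## VI. EXAMPLE

Consider the three pendulums of [5], on any connected graph. In SI units, their equations are
$$\begin{aligned}0.25\,\ddot y_1&=-3y_1-4.9\sin y_1+u_1,\\ 0.135\,\ddot y_2&=-5y_2-4.41\sin y_2+u_2,\\ 0.32\,\ddot y_3&=-6y_3-3.92\sin y_3+u_3 .\end{aligned}$$
The model is even. Its blended system is
$$0.705\,\ddot{\bar y}=-14\bar y-13.23\sin\bar y,$$
so Assumption 1 holds. Assumption 2 holds because
$$U_2'(\bar y)/M_2-U_1'(\bar y)/M_1\approx25.04\,\bar y+13.07\sin\bar y \tag{24}$$
is strictly increasing.

Under the controllers of [5], the control inputs tend to zero. On the limit set, the first two pendulums follow the same free motion, so (24) vanishes and $\bar y=0$. The common limit trajectory in that example is therefore the equilibrium.

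Now apply (4). The period $\tau(E)$ is analytic. It tends to $2\pi\sqrt{0.705/27.23}\approx1.011$ s as $E\to0$, and to $2\pi\sqrt{0.705/14}\approx1.410$ s as $E\to\infty$. Each delay strictly between these values gives a finite, nonempty set of resonant levels. For all but countably many such delays, $\tau'\ne0$ at every resonant level. All launch states are defined, because the restoring forces are globally Lipschitz.

Fix such a delay, and any initial state whose launch energy $H(x^0)$ is nonresonant and exceeds the lowest resonant level. By Theorem 2, for large $\kappa$ the pendulums reach exact consensus and keep swinging. Their energy converges to the highest resonant level below $H(x^0)$. The same controller still achieves nontrivial consensus after sufficiently small changes in the masses and lengths, and after any sufficiently small smooth odd changes in the spring laws.

## VII. CONCLUSION

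For lossless mechanical NI plants, finite-dimensional locally Lipschitz controllers with bounded solutions can achieve consensus robustly only by stopping the outputs. A linear NI controller with one delay avoids this obstruction, because the network adjusts its own period as it loses energy. For large gains and even potentials, and under the stated heterogeneity and nondegeneracy conditions, exact consensus on a periodic orbit was proved for scalar plants at arbitrary amplitude and for plants of any dimension at small amplitude.

Three questions are not settled here: whether a proper controller using positions alone can do the same, whether the constant offsets for non-even potentials can be removed passively, and which large-amplitude orbits attract in higher dimensions.
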